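# Complexity of Base Polytopes Determined by Nested Crossing Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige showed that a nonempty polytope $B(h)$ defined by a crossing submodular function $h$ is the base polytope of a submodular function $h^*$. We ask what it costs to use this theorem repeatedly, as in $f_k=(f_{k-1}+g_k)^*$ $(k=1,\dots,d)$, on a set of $n$ elements.

When $d$ is part of the input and the $g_k$ are shifted cut functions of undirected graphs with data in binary, membership in $B(f_d)$ is PSPACE-complete. For crossing submodular $g_k$ given by oracles, it requires $2^{\Omega(n)}$ calls for $d=\Theta(n)$ and $n^{\Omega(d)}$ calls for fixed $d$. For integer-valued intersecting submodular $g_k$, it can be decided in time $(nd)^{O(\log n)}$ times a polynomial in the bit length. For shifted cut functions we also give a randomized pseudo-polynomial algorithm, and a strongly polynomial one when all shifts have the same sign.

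## 1. Introduction

Let $E$ be a set of $n\ge2$ elements and $h$ a crossing submodular function on $2^E$ with $h(\emptyset)=0$. Put

$$B(h)=\{x\in \mathbb R^E\mid x(X)\le h(X)\ (X\subseteq E),\ x(E)=h(E)\}. \tag{1.1}$$

Fujishige [6] proved that, if $B(h)\neq\emptyset$, then $h^*(Y)=\max\{x(Y)\mid x\in B(h)\}$ is submodular. This is the reason why crossing, intersecting and fully submodular functions are commonly treated as interchangeable.

The theorem can be applied to its own output, because $h^*+g$ is crossing submodular whenever $g$ is. Given integer-valued crossing submodular functions $g_1,\dots,g_d$, put $f_0=0$, $B_0=\{0\}$ and

$$B_k=B(f_{k-1}+g_k),\qquad f_k=(f_{k-1}+g_k)^*\qquad(k=1,\dots,d). \tag{1.2}$$

If some $B_k$ is empty, all later ones are declared empty. The *nested membership problem* asks whether a given $x\in\mathbb Z^E$ lies in $B_d$. One value of $h^*$ can be computed from polynomially many values of $h$ [5], [9], so recursion solves the problem with $n^{O(d)}$ evaluations. Our question is whether this growth can be avoided.

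The question has a concrete form. Let $\kappa_k(X)$ be the capacity of the arcs leaving $X$ in a network $G_k$ on $E$, and let $c_k$ be an integer. A *network instance* is given by

$$g_k(X)=\kappa_k(X)-\max\{c_k,0\}\quad(\emptyset\ne X\ne E),\qquad g_k(E)=-c_k. \tag{1.3}$$

Here $B_d$ is the set of winning initial stocks in the following game. In rounds $k=d,\dots,1$, an opponent adds $c_k$ to the stock at a vertex of his choice, and we then send a flow in $G_k$. Stocks may be negative. We win if all stocks are zero at the end.

We prove the following.

1. For undirected network instances with data in binary and $d$ part of the input, the problem is PSPACE-complete (Theorem 4.4).
2. For crossing submodular functions given by oracles, it needs $2^{\Omega(n)}$ calls with $d=\Theta(n)$. For fixed $d$, the bound $n^{O(d)}$ is optimal up to the constant in the exponent (Theorem 4.5).
3. For intersecting submodular functions given by oracles, it is solvable in quasi-polynomial time (Theorem 5.2). For network instances whose $c_k$ all have the same sign, it is solvable in strongly polynomial time (Theorem 5.3).
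4. For network instances with data in unary, it is solvable in randomized polynomial time (Theorem 6.2).

Thus nesting separates crossing from intersecting submodularity, and in the oracle model the separation is unconditional.

The algorithms known to us treat a single level: the bi-truncation algorithm of Frank and Tardos [5], and the partition algorithms of Cunningham [3] and Narayanan [14]. We have not found unbounded nesting in the literature. The recursion for winning sets in Lemma 2.3 is classical in control theory [1] and has been used for distribution networks [2]. The Minkowski difference of a base polytope and a simplex appears in Postnikov [15]. PSPACE-completeness is known for multistage versions of NP-hard problems [8], [10]. In our game, by contrast, our moves are flows and every nonempty winning set is an integral base polytope.

## 2. Definitions and Preliminaries

All set functions vanish at $\emptyset$. We write $x(X)=\sum_{e\in X}x(e)$, and $\chi_e$ is the unit vector of $e$. A function $h$ on $2^E$ is *submodular* if

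$$h(X)+h(Y)\ge h(X\cup Y)+h(X\cap Y) \tag{2.1}$$

for all $X,Y$. It is *intersecting submodular* if (2.1) holds whenever $X\cap Y\ne\emptyset$, and *crossing submodular* if (2.1) holds whenever $X\cap Y\neq\emptyset$ and $X\cup Y\ne E$. Put

$$P(h)=\{x\mid x(X)\le h(X)\ (X\subseteq E)\},\qquad \hat h(Y)=\min_{\mathcal P}\sum_{X\in\mathcal P}h(X), \tag{2.2}$$

where $\mathcal P$ ranges over the partitions of $Y$. Also put $\|h\|=\max_X|h(X)|$.

For submodular $f$ we have $f^*=f$. The function $f^\#(X)=f(E-X)-f(E)$ is then submodular too, and $B(f^\#)=-B(f)$.

**Theorem 2.1** (Fujishige [6, Sections 4 and 5]):

(a) If $h$ is crossing submodular and $B(h)\ne\emptyset$, then $h^*$ is submodular and $B(h^*)=B(h)$. If $h$ is integer-valued, so is $h^*$.

(b) If $h$ is intersecting submodular, then $\hat h$ is submodular and $P(\hat h)=P(h)$. Hence $B(h)\ne\emptyset$ if and only if $\hat h(E)=h(E)$, and in that case $h^*=\hat h$.

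**Theorem 2.2** (see [7]; part (c) is Frank's separation theorem [4]):

(a) For submodular $f,f'$ we have $B(f+f')=B(f)+B(f')$. For integer-valued functions the same equality holds for the sets of integer points.

(b) For the cut function $\kappa$ of a network, $B(\kappa)$ is the set of net outflow vectors of flows obeying the capacities. For integer capacities, its integer points come from integer flows.

(c) Let $f$ be submodular. Let $\mathcal D\ni\emptyset,E$ be closed under union and intersection, and let $p$ be supermodular on $\mathcal D$ with $p\le f$ there. Then some $y\in P(f)$ satisfies $y(X)\ge p(X)$ for all $X\in\mathcal D$.

We use two algorithmic facts from [9]. A submodular function can be minimized in strongly polynomial time over the closed sets of a digraph. Feasibility of a rational linear system with a separation oracle can be decided in time polynomial in the number of variables and the maximum encoding length of an inequality.

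The next lemma justifies the game of Section 1.

**Lemma 2.3:** For a network instance,

$$B_k=\{x\mid x+c_k\chi_e\in B_{k-1}+B(\kappa_k)\text{ for every }e\in E\}. \tag{2.3}$$

(Proof) We may assume $B_{k-1}\neq\emptyset$. Then $B_{k-1}+B(\kappa_k)=B(f_{k-1}+\kappa_k)$. We have $\max_e c_k\chi_e(X)=\max\{c_k,0\}$ for $\emptyset\ne X\ne E$, and $c_k\chi_e(E)=c_k$. So the right side of (2.3) is $B(f_{k-1}+g_k)$. Q.E.D.

## 3. Stages Determined by Graphs with Large Capacities

The networks constructed in this section and the next are undirected, an edge standing for two opposite arcs. We allow rational data. Multiplying all data by a common denominator only rescales every $B_k$.

Let $f$ be submodular. A *stage* $(\kappa,c)$ replaces $f$ by $f'=(f+g)^*$, where $g$ is given by (1.3). The sets $E$, $\{v\}$ and $E-v$ $(v\in E)$ are called *outer*. The stage is *tame* if $B(f+g)\ne\emptyset$ and $f'=f+g$ on the outer sets. Since $f'(E)-f'(E-X)\le f'(X)\le (f+g)(X)$, we have

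$$\|f'\|\le2\|f+g\|. \tag{3.1}$$

Let $\kappa$ be the cut function of a graph with integer capacities, and let $\alpha$ be a positive integer. Call a partition $\mathcal P$ of $Y$ *best* if it minimizes $\sum_{X\in\mathcal P}(\kappa(X)-\alpha)$, and denote the minimum by $\mu(Y)$. We call $(\kappa,\alpha)$ a *pattern* if $\{Y\}$ is the only best partition of each outer set $Y$.

**Lemma 3.1:** Let $(\kappa,\alpha)$ be a pattern, $\delta$ a rational number, and $\Lambda>4n(\|f\|+|\delta|)$.

(a) The stage $(\Lambda\kappa,\Lambda\alpha+\delta)$ is tame, and

$$f'(Y)=\Lambda\mu(Y)+\min\Big\{\sum_{X\in\mathcal P}(f(X)-\delta)\ \Big|\ \mathcal P\text{ a best partition of }Y\Big\}. \tag{3.2}$$

(b) The stage $(\Lambda\kappa,-\Lambda\alpha)$ is tame. If $Y\neq E$ and $\{X_1,\dots,X_r\}$ is the only best partition of $E-Y$, then

$$f'(Y)=\Lambda(\mu(E-Y)+\alpha)-(r-1)f(E)+\sum_{i=1}^r f(E-X_i). \tag{3.3}$$

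(Proof) (a) As $\Lambda\alpha+\delta>0$, the function $h=f+g$ equals $\Lambda(\kappa-\alpha)+f-\delta$ on nonempty sets, and it is intersecting submodular. In the term $\Lambda(\kappa-\alpha)$, a partition that is not best costs at least $\Lambda$ more than a best one. In the term $f-\delta$, two partitions differ by at most $2n(\|f\|+|\delta|)<\Lambda$. Hence $\hat h(Y)$ is the right side of (3.2). In particular $\hat h=h$ on the outer sets. Now apply Theorem 2.1(b).

(b) By (2.3) and the symmetry $B(\kappa)=-B(\kappa)$, the negative of the new polytope arises from $f^\#$ by the stage $(\Lambda\kappa,\Lambda\alpha)$. Since $2n\|f^\#\|\le4n\|f\|<\Lambda$, the proof of (a) applies. The polytope is therefore nonempty, and

$$f'(Y)-f'(E)=\Lambda\mu(E-Y)+\sum_i f^\#(X_i).$$

With $f'(E)=f(E)+\Lambda\alpha$ this is (3.3). For an outer set $Y\ne E$ we have $r=1$, and (3.3) reads $f'(Y)=\Lambda\kappa(Y)+f(Y)$. Q.E.D.

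**Lemma 3.2:** Each of the following is a pattern, with best partitions as stated.

(i) Take a 2-connected graph $G$ with unit capacities, and $\alpha=1$. The only best partition of $Y$ is the partition into the components of $G[Y]$.

(ii) Take a clique with capacities $n^2$ on a set $A\subseteq E$. Join each vertex outside $A$ by unit edges to exactly $D\ge2$ vertices of $A$, and let $\alpha=2D-3$. If $Y$ meets $A$, it has only one best partition. Each vertex of $Y-A$ with at least two neighbours outside $Y$ forms a singleton, and the rest of $Y$ forms one block.

(iii) Take the complete graph with unit capacities, and $\alpha=s$ with $2\le s\le n-2$. A set $Y$ of size $s$ has exactly two best partitions, namely $\{Y\}$ and the partition into singletons.

(Proof) Let $w(\mathcal P)$ be the capacity of the edges joining distinct blocks of $\mathcal P$. The best partitions are those minimizing $2w(\mathcal P)-\alpha|\mathcal P|$.

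(i) If $G[Y]$ has $r$ components, then $|\mathcal P|\le r+w(\mathcal P)$. So $2w(\mathcal P)-|\mathcal P|\ge-r$, with equality exactly when $w(\mathcal P)=0$ and $|\mathcal P|=r$. Every outer set induces a connected graph.

(ii) Since $\alpha|\mathcal P|<2n^2$, a best partition keeps $Y\cap A$ in one block. The other blocks span no edges, so they are singletons. Detaching a vertex of $Y-A$ with $j$ neighbours in $Y$ changes the objective by $2j-(2D-3)$, whichever other vertices are detached. This is negative for $j\le D-2$ and positive otherwise. For $Y=E$ and $Y=E-v$ nothing is detached.

(iii) Let $|Y|=t\ge s$, and let the blocks have sizes $s_1,\dots,s_r$. The objective exceeds that of $\{Y\}$ by

$$t^2-\sum_i s_i^2-(r-1)s=\sum_i(s_i-1)(t-s_i)+(r-1)(t-s).$$

This is nonnegative. It vanishes exactly when $r=1$, or when $t=s$ and all $s_i=1$. Taking $t=s,\ n-1,\ n$ gives the assertions. Q.E.D.

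## 4. Lower Bounds for Nested Crossing Submodular Functions

We shall store a table of exponential size in the values of a submodular function and operate on all its entries at once.

Let $\Sigma=\{0,\dots,m-1\}$ with $m\ge2$. We use two kinds of *instructions* on a function $V:\Sigma^k\to\mathbb Z$:

$$\text{SUM}:\quad V'(z)=\sum_{b\in\Sigma}V(z,b)\qquad(z\in\Sigma^{k-1}), \tag{4.1}$$

$$\text{CAP}(\theta):\quad V'(z)=\min\{0,V(z)+\theta\}\qquad(z\in\Sigma^k,\ \theta\in\{0,1\}). \tag{4.2}$$

The first lemma uses a device in the spirit of unambiguous alternation [12]: every existential choice is made unique, so that it can be replaced by a sum.

**Lemma 4.1:** Let $m=2$. From a closed quantified Boolean formula $\Phi$ one can construct in polynomial time a quadratic polynomial $q$ on $\{0,1\}^N$ with integer coefficients, and a list of instructions. The instructions turn $q$ into a function of no variables, whose value is $-1$ if $\Phi$ is true and $0$ otherwise.

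(Proof) Let $\Phi=Q_1\xi_1\cdots Q_p\xi_p\,\psi$. Let $\circ_i$ be $\wedge$ if $Q_i=\forall$ and $\vee$ otherwise. Let $\tau_i(\xi_1,\dots,\xi_i)$ be the truth value of $Q_{i+1}\xi_{i+1}\cdots Q_p\xi_p\,\psi$.

Introduce variables in the order $\eta_1,\zeta_1,\xi_1,\dots,\eta_p,\zeta_p,\xi_p$. Put $\sigma_0=1$. For $i\ge1$, put $\sigma_i=\eta_i$ if $\xi_i=0$ and $\sigma_i=\zeta_i$ if $\xi_i=1$. Let $T_i$, a function of the first $3i$ variables, be the indicator of

$$\eta_j\circ_j\zeta_j=\sigma_{j-1}\quad(1\le j\le i),\qquad \sigma_i=\tau_i. \tag{4.3}$$

Then $T_0$ is the truth value of $\Phi$, and $T_p$ has a circuit of polynomial size with AND and NOT gates.

Append a variable for each gate, and let $\pi$ be the sum of the following terms:

- $ab-2ay-2by+3y$ for each gate $y=a\wedge b$;
- $(a+y-1)^2$ for each gate $y=\neg a$;
- $1-y$ for the output $y$.

Each term is a nonnegative integer on $\{0,1\}^N$. Moreover $\pi=0$ exactly when all gate values are correct and the output is $1$. Take $q=\pi-1$. Then CAP(0), followed by one SUM for each gate, gives $-T_p$.

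Applied to $-T_i$, the instructions SUM and CAP(1) give $-\,T_i|_{\xi_i=0}\cdot T_i|_{\xi_i=1}$. The product is $1$ exactly when the first $i$ conditions of (4.3) hold, $\eta_i=\tau_i|_{\xi_i=0}$ and $\zeta_i=\tau_i|_{\xi_i=1}$. For these values, $\eta_i\circ_i\zeta_i=\tau_{i-1}$. Hence two more SUMs give $-T_{i-1}$. Repeat this down to $-T_0$. Q.E.D.

Now fix $m\ge2$ and $N\ge1$. The set of *literals* is

$$L=\{\top,\bot\}\cup(\{1,\dots,N\}\times\Sigma).$$

The ground set consists of $m+1$ *registers*, each with two vertices for every literal:

$$E=L\times(\Sigma\cup\{*\})\times\{1,2\},\qquad n=2(m+1)(mN+2)\ge24. \tag{4.4}$$

For $S\subseteq L$ and $b\in\Sigma\cup\{*\}$, put $R_b(S)=S\times\{b\}\times\{1,2\}$, and put $Y(S)=\bigcup_bR_b(S)$. For $z\in\Sigma^k$ with $0\le k\le N$, put

$$S_z=\{\top\}\cup\{(j,z_j)\mid j\le k\}\cup\{(j,b)\mid j>k,\ b\in\Sigma\}. \tag{4.5}$$

Since $\top\in S_z$ and $\bot\notin S_z$, we have $6\le|Y(S_z)|\le n-6$.

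Let $\Gamma_k$ be the group that permutes the literals $(j,b)$, $b\in\Sigma$, separately for each $j\le k$. It acts on $E$, and it is transitive on the sets $S_z$ with $z\in\Sigma^k$.

We say that a submodular function $f$ *encodes* $V:\Sigma^k\to\mathbb Z$ with *offset* $C$ if

$$f(Y(S_z))=C+V(z)\qquad(z\in\Sigma^k) \tag{4.6}$$

and the restriction of $f$ to the outer sets is $\Gamma_k$-invariant. A *record* of $f$ consists of $C$, the values of $f$ on the outer sets, and an integer $M\ge\max\{1,\|f\|,|C|\}$.

**Lemma 4.2:** Suppose that $f$ encodes $V$, and that $V'$ results from $V$ by one instruction. Then three tame stages for SUM, or one for CAP, turn $f$ into a function encoding $V'$. The stages and the new record can be computed in polynomial time from the old record alone. The new bound is at most $n^{O(1)}M$.

(Proof) At each stage we take $\Lambda=n^3M$ and then update $M$ by (3.1). By tameness the outer values remain known. They remain invariant under every subgroup of $\Gamma_k$ that preserves the graphs used.

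We write $\equiv$ for equality up to a term that is independent of $z$ and computable from the record.

*CAP($\theta$).* The numbers $s=|Y(S_z)|$ and $\beta=\sum_{v\in Y(S_z)}f(\{v\})$ do not depend on $z$. Apply Lemma 3.1(a) to pattern (iii) with

$$\delta=\frac{\beta-C+\theta}{s-1}. \tag{4.7}$$

Since $|\delta|\le(n+2)M$ and $n\ge24$, the number $\Lambda$ is large enough. By (3.2),

$$f'(Y(S_z))\equiv\min\{C+V(z)-\delta,\ \beta-s\delta\}\equiv\min\{V(z)+\theta,\ 0\}.$$

*SUM.* We pass from $f$ to $f^1$, $f^2$ and $f^3$, always with $\delta=0$.

First apply Lemma 3.1(b) to pattern (ii) with $A=R_*(L)$ and $D=2$. For $u\in L$ and $b\in\Sigma$, each vertex of $R_b(\{u\})$ is joined to both vertices of $R_*(\{u\})$.

Fix $b\in\Sigma$ and let $z\in\Sigma^k$. The complement of $R_*(S_z)\cup R_b(S_z)$ meets $A$. Its best partition consists of $E-Y(S_z)$ and the singletons of the sets $R_{b'}(S_z)$ with $b'\in\Sigma-b$. In (3.3) the singletons contribute outer values of $f$. By $\Gamma_k$-invariance, their sum, their number and the value of $\mu$ do not depend on $z$. Therefore

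$$f^1(R_*(S_z)\cup R_b(S_z))\equiv f(Y(S_z))\equiv V(z). \tag{4.8}$$

Next apply Lemma 3.1(b) to pattern (ii) with $A=E-R_*(L)$ and $D=2m$. Each vertex of $R_*(\{u\})$ is joined to all vertices of $\bigcup_{b\in\Sigma}R_b(\{u\})$. The best partition of $E-R_b(S_z)$ consists of the singletons of $R_*(S_z)$ and one further block. In the same way as before,

$$f^2(R_b(S_z))\equiv f^1(R_*(S_z)\cup R_b(S_z))\equiv V(z). \tag{4.9}$$

Thus each register $b\in\Sigma$ now carries its own copy of the table, with its own offset.

Finally apply Lemma 3.1(a) to pattern (i) for the following graph $G$. The vertices of $Y(\{\bot\})$ are adjacent to all others. For each $b\in\Sigma$ there is a clique on $R_b(L_b)$, where $L_b$ is $L$ without $\bot$ and without the literals $(k,b')$, $b'\ne b$. There are no other edges.

This graph is 2-connected and $\Gamma_{k-1}$-invariant. For $z\in\Sigma^{k-1}$, the components of $G[Y(S_z)]$ are the $m$ sets $R_b(S_{(z,b)})$ and some singletons. By invariance, the total contribution of the singletons and the value of $\mu$ do not depend on $z$. Hence (3.2) and (4.9) give

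$$f^3(Y(S_z))\equiv\sum_{b\in\Sigma}f^2(R_b(S_{(z,b)}))\equiv\sum_{b\in\Sigma}V(z,b).$$

Every suppressed term is given explicitly by (3.2) or (3.3), and has absolute value at most $n^{O(1)}M$. This proves the statements about the record. Q.E.D.

**Lemma 4.3:** Suppose that $f$ encodes a number $V\in\{0,-1\}$, with $k=0$. From its record one can compute a vector $x$ and one stage such that $x$ lies in the resulting polytope if and only if $V=0$.

(Proof) Let $Y=Y(L-\bot)$, so that $f(Y)=C+V$. Choose $v\in Y$ and $v'\notin Y$, and put

$$x=C\chi_v+(f(E)-C)\chi_{v'}.$$

Let $\kappa$ be the cut function of two disjoint cliques on $Y$ and $E-Y$, with capacities $4M$. The stage $(\kappa,0)$ gives the polytope $B(f+\kappa)$.

We have $x(E)=f(E)$ and $\sum_e|x(e)|\le3M$. So only the inequalities for $Y$ and $E-Y$ can fail. The second one holds, because $f(E)-C\le f(E)-f(Y)\le f(E-Y)$. The first one says $C\le C+V$. Q.E.D.

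**Theorem 4.4:** The nested membership problem for network instances, with integer data in binary and $d$ part of the input, is PSPACE-complete. It remains so when all networks are undirected and $B_d$ is known to be nonempty.

(Proof) Let $x$ be an integer vector. By Lemma 2.3 and Theorems 2.1(a), 2.2(a) and 2.2(b), we have $x\in B_k$ if and only if, for every $e$, some integer flow in $G_k$ takes $x+c_k\chi_e$ into $B_{k-1}$. A depth-first search over vertices and integer flows decides this in polynomial space.

For hardness, take $q$ and the instructions from Lemma 4.1, with $m=2$. Put $z_0=0$. Using $z_j^2=z_j$ and $2z_iz_j=z_i+z_j-|z_i-z_j|$, write

$$q(z)=q_0+\sum_{0\le i<j\le N}w_{ij}|z_i-z_j|,\qquad 2w_{ij}\in\mathbb Z.$$

Write $(0,0)$ for $\top$ and $(0,1)$ for $\bot$, and identify each literal $u$ with the vertex $(u,*,1)$. For each $i<j$ and each $b\in\{0,1\}$, add an edge of capacity $|w_{ij}|/2$. It joins $(i,b)$ to $(j,b)$ if $w_{ij}\ge0$, and to $(j,1-b)$ otherwise.

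The two edges for $i<j$ contribute $w_{ij}|z_i-z_j|+\max\{-w_{ij},0\}$ to the cut $Y(S_z)$. Also, $(j,0)$ and $(j,1)$ have the same weighted degree. So the cut function $\kappa_1$ of this graph encodes $q$, with an explicit record. The first stage is $(\kappa_1,0)$, which gives $f_1=\kappa_1$.

Now apply Lemma 4.2 to each instruction, and then Lemma 4.3. There are polynomially many stages, and each multiplies the bound $M$ by at most $n^{O(1)}$. All denominators divide $4\prod(s-1)$, the product being over the CAP instructions. After clearing denominators we have an integer instance, constructed in polynomial time, in which $B_d\ne\emptyset$. In it, $x\in B_d$ if and only if $\Phi$ is false.

Deciding $\Phi$ is PSPACE-complete [16], and PSPACE is closed under complement. Q.E.D.

**Theorem 4.5:** Let $m\ge2$, $N\ge1$, $n=2(m+1)(mN+2)$ and $d=3N+2$. Consider any algorithm that solves the nested membership problem for crossing submodular functions given by oracles, with error probability at most $1/3$. On some instance whose values are integers of $O(d\log n)$ bits, its expected number of calls to $g_1$ is at least $m^N/3$. This holds even if $g_2,\dots,g_d$ are given explicitly in the form (1.3).

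(Proof) Let $\kappa$ be the cut function of the complete graph with unit capacities. It encodes the zero function on $\Sigma^N$. For $z\in\Sigma^N$, let $\kappa_z$ be obtained from $\kappa$ by lowering the value at $Y(S_z)$ by one.

For incomparable $X,Y$, the function $\kappa$ satisfies (2.1) with slack $2|X-Y||Y-X|\ge2$. Hence $\kappa_z$ is submodular. It encodes the function that is $-1$ at $z$ and $0$ elsewhere.

These $m^N+1$ functions have a common record, with $M=n^2$. So $N$ applications of SUM, followed by Lemma 4.3, give the same integer data $g_2,\dots,g_d$ and $x$ for all of them. We have $x\in B_d$ for $g_1=\kappa$, and $x\notin B_d$ for every $g_1=\kappa_z$.

The runs on $\kappa$ and $\kappa_z$ agree until $Y(S_z)$ is queried. Therefore the run on $\kappa$ queries each of these $m^N$ sets with probability at least $1/3$. Q.E.D.

For $m=2$ the bound is $\Omega(2^{n/12})$, with $d<n/4$. For fixed $N$ and growing $m$ it is $\Omega(n^{(d-2)/6})$.

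## 5. Nested Intersecting Submodular Functions

Throughout this section every $g_k$ is intersecting submodular. Define

$$t_0=0,\qquad h_k=t_{k-1}+g_k,\qquad t_k=\hat h_k. \tag{5.1}$$

We have $t_k(E)\le t_{k-1}(E)+g_k(E)$. By Theorem 2.1(b), $B_d$ is nonempty exactly when equality holds for every $k$, and then $f_d=t_d$. In either case,

$$B_d=\Big\{x\in P(t_d)\ \Big|\ x(E)=\sum_kg_k(E)\Big\}. \tag{5.2}$$

We describe $P(t_d)$ by vectors indexed by words over $E$. In the game, a word lists the opponent's moves. The point is that words in which he changes vertex at most $\log_2n$ times suffice. The proof follows the largest block at each level. A similar halving argument underlies quasi-polynomial algorithms for parity games [11].

A *run* of a word is a maximal segment of equal letters. Let $\ell=\lfloor\log_2n\rfloor+1$. Let $W$ be the set of words over $E$ of length at most $d$ with at most $\ell$ runs, including the empty word $\varepsilon$. Then $|W|\le(nd+1)^\ell$.

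**Lemma 5.1:** A vector $x$ lies in $P(t_d)$ if and only if there are vectors $y_w\in\mathbb R^E$ $(w\in W)$ such that

$$y_\varepsilon=x,\qquad y_w=0\quad(|w|=d), \tag{5.3}$$

$$y_w(X)\le y_{we}(X)+g_{d-|w|}(X)\qquad(we\in W,\ e\in X\subseteq E). \tag{5.4}$$

(Proof) Let $x\in P(t_d)$. We construct $y_w\in P(t_{d-|w|})$ by induction on $|w|$. Let $we\in W$ and $k=d-|w|$.

If $k=1$, then $y_w\in P(g_1)$ and we take $y_{we}=0$. Otherwise consider $p(X)=y_w(X)-g_k(X)$ on the family consisting of $\emptyset$ and the sets containing $e$. This function is supermodular, since any two nonempty members intersect. It is at most $t_{k-1}$, since $y_w\in P(h_k)$. Theorem 2.2(c) supplies $y_{we}\in P(t_{k-1})$ satisfying (5.4).

Conversely, assume (5.3) and (5.4). We prove the following for $s=0,\dots,\ell$:

$$\text{if }w\in W\text{ has at most }\ell-s\text{ runs and }|Y|<2^s,\text{ then }y_w(Y)\le t_{d-|w|}(Y). \tag{5.5}$$

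The case $s=\ell$, $w=\varepsilon$ gives $x\in P(t_d)$.

Put $k=d-|w|$. The assertion is trivial if $s=0$ or $k=0$, so let $s,k\ge1$ and assume it for $s-1$. Since $t_k=\hat h_k$, it suffices to show $y_w(X)\le h_k(X)$ for nonempty $X$ with $|X|<2^s$.

Put $X_k=X$. For $j=k-1,\dots,1$, choose a partition $\mathcal P_j$ of $X_{j+1}$ with $\sum_{Z\in\mathcal P_j}h_j(Z)=t_j(X_{j+1})$, and let $X_j$ be a largest block of it. Choose $e\in X_1$. For $0\le j\le k$, let $z_j$ be the vector indexed by $w$ followed by $k-j$ copies of $e$. These words have at most $\ell-s+1$ runs, so they lie in $W$.

Every block $Z\ne X_j$ of $\mathcal P_j$ has $|Z|\le|X|/2<2^{s-1}$. The induction hypothesis gives

$$z_j(Z)\le t_j(Z)\le h_j(Z). \tag{5.6}$$

Since $z_0=0$, (5.4) gives $z_1(X_1)\le h_1(X_1)$. Suppose $z_j(X_j)\le h_j(X_j)$ for some $j<k$. Adding (5.6) over the other blocks gives $z_j(X_{j+1})\le t_j(X_{j+1})$. As $e\in X_{j+1}$, (5.4) now gives

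$$z_{j+1}(X_{j+1})\le t_j(X_{j+1})+g_{j+1}(X_{j+1})=h_{j+1}(X_{j+1}).$$

Hence $y_w(X)=z_k(X_k)\le h_k(X)$. Q.E.D.

**Theorem 5.2:** Let $g_1,\dots,g_d$ be integer-valued intersecting submodular functions given by oracles. Let $M\ge2$ be a given bound on the absolute values of the $g_k$ and of the entries of $x$. Then the nested membership problem can be solved deterministically in time $(nd)^{O(\log n)}(\log M)^{O(1)}$.

(Proof) By (5.2) and Lemma 5.1, it is enough to check $x(E)$ and the feasibility of (5.3) and (5.4). This system has $n|W|$ variables, coefficients $0,\pm1$, and right sides bounded by $M$. For each nonempty word $we\in W$, the inequalities (5.4) are separated by one submodular minimization over the sets containing $e$. The algorithmic facts of Section 2 give the bound. Q.E.D.

For the parameters of Theorem 4.5 with $m=2$, this running time is $2^{O(\log^2n)}$, whereas crossing functions require $2^{\Omega(n)}$ calls.

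For networks we can do better by extending to several levels the use of the graphic matroid in Cunningham's attack problem [3].

**Theorem 5.3:** For network instances with all $c_k\ge0$, or with all $c_k\le0$, the nested membership problem can be solved in strongly polynomial time.

(Proof) By (2.3), reversing all arcs and negating $x$ and the $c_k$ preserves the answer. So assume $c_k\ge0$. Then $g_k=\kappa_k-c_k$ on nonempty sets, and $g_k$ is intersecting submodular. By (5.2) and submodular minimization, it suffices to evaluate $t_d$.

Unfolding (5.1) gives

$$t_d(Y)=\min\sum_{k=1}^d\sum_{X\in\mathcal P_k}g_k(X), \tag{5.7}$$

where $\mathcal P_1,\dots,\mathcal P_d$ are partitions of $Y$, each refining the next.

Let $A$ be the edge set of the complete graph on $Y$, and $r$ the rank function of its graphic matroid. For $uv\in A$, let $\omega_k(uv)$ be the total capacity between $u$ and $v$ in $G_k$, in both directions. If $F_k$ is the set of pairs lying inside blocks of $\mathcal P_k$, then

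$$\sum_{X\in\mathcal P_k}g_k(X)=\kappa_k(Y)+\omega_k(A)-c_k|Y|+c_k\,r(F_k)-\omega_k(F_k). \tag{5.8}$$

We may minimize the sum of the right sides over all chains $F_1\subseteq\dots\subseteq F_d\subseteq A$. Indeed, replacing each $F_k$ by its matroid closure preserves the inclusions and the ranks, and does not decrease $\omega_k(F_k)$.

The chains are the closed sets of a digraph on $A\times\{1,\dots,d\}$, and the objective is submodular because $c_k\ge0$. So one submodular minimization gives $t_d(Y)$. Q.E.D.

## 6. Networks with Small Capacities and Linear Polymatroids

The reduction of Section 4 uses exponentially large numbers. We now show that small numbers make network instances tractable, whatever the signs of the $c_k$. The tools are matroid duality and the following theorem of Lovász, which was also found by Mason.

**Theorem 6.1** ([13]; see [17, Theorem 3.2]): Let $A_e$ $(e\in E)$ be nonzero subspaces of $K^r$, and put $\rho(X)=\dim\sum_{e\in X}A_e$. Over an extension field, let $H$ be a hyperplane whose $r$ coefficients are algebraically independent over $K$. Then, for every $Y\subseteq E$,

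$$\dim\sum_{e\in Y}(A_e\cap H)=\min_{\mathcal P}\sum_{X\in\mathcal P}(\rho(X)-1), \tag{6.1}$$

where $\mathcal P$ ranges over the partitions of $Y$.

**Theorem 6.2:** For a network instance with integer data, let $U\ge1$ bound the sum of all capacities and all $|c_k|$. There is a randomized algorithm that solves the nested membership problem with probability at least $3/4$, in time polynomial in $n$, $d$, $U$ and the encoding length of $x$.

(Proof) Work over a finite field $K$ with at least $2^{n+3}nU^2$ elements, each of polynomial encoding length. We maintain the current submodular function as $f(X)=\rho(X)-b(X)$. Here $b\in\mathbb Z^E$, and $\rho$ is given by a matrix of full row rank whose columns are divided into groups indexed by $E$. The value $\rho(X)$ is the rank of the groups in $X$. We start from the empty matrix and $b=0$, and use three operations.

(i) *Adding a unit arc from $u$ to $v$.* Add a new row, put its unit vector into groups $u$ and $v$, and increase $b(v)$ by one. This increases $f(X)$ by one if $u\in X$ and $v\notin X$, and leaves it unchanged otherwise.

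(ii) *Passing to $f^\#$.* Let $\nu(e)$ be the size of group $e$. A matrix representing the dual matroid gives the function $\nu(X)+\rho(E-X)-\rho(E)$. Use this matrix and replace $b$ by $\nu-b$.

(iii) *Passing to $\{x\mid x+\chi_e\in B(f)\text{ for all }e\}$.* First give each group a new unit column in a new row of its own, and increase each $b(e)$ by one. This leaves $f$ unchanged and makes the span $A_e\subseteq K^r$ of each group nonzero. Choose a uniformly random linear form $\lambda$ on $K^r$, and replace group $e$ by a basis of $A_e\cap\ker\lambda$.

Suppose that (6.1) holds for $H=\ker\lambda$ and all $Y$. Then the new function is $\hat h$, where $h=f-1$ on nonempty sets. By Theorem 2.1(b), the required polytope is empty if $\hat h(E)<f(E)-1$, in which case we stop. Otherwise it is $B(\hat h)$.

Let $\Delta$ be the convex hull of the $\chi_e$. For an integer $c\ge0$, convexity shows that $x+c\chi_e\in B(f)$ for all $e$ if and only if $x+c\Delta\subseteq B(f)$. Moreover $c\Delta$ is the sum of $c$ copies of $\Delta$. So by (2.3), a stage with $c_k\ge0$ is carried out by adding its arcs one unit at a time and applying (iii) $c_k$ times. For $c_k<0$, we add the arcs and then apply (iii) $|c_k|$ times between two applications of (ii). The matrix never has more than $nU$ columns.

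It remains to bound the probability that (iii) fails. If $\lambda$ does not vanish on $A_e$, then $A_e\cap\ker\lambda$ is spanned by the vectors $\lambda(a)a'-\lambda(a')a$, with $a,a'$ in a basis of $A_e$. These vectors are linear in $\lambda$. By Theorem 6.1, for each $Y$ their generic rank is the right side of (6.1). This rank is witnessed by a nonzero minor of degree at most $r\le nU$, and specialization cannot increase it.

A nonzero polynomial of degree $D$ vanishes at a random point with probability at most $D/|K|$. Hence, whatever the earlier choices, one application of (iii) fails with probability at most $(2^nnU+n)/|K|$. There are at most $U$ applications, so the total failure probability is at most $1/4$.

If none fails, we have either found that $B_d$ is empty or obtained $f_d$ in a form that can be evaluated by Gaussian elimination. Checking $x(E)=f_d(E)$ and minimizing $f_d-x$ then decides whether $x\in B_d$. Q.E.D.

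Two questions remain open. We do not know whether the bound of Theorem 5.2 can be made polynomial. Nor do we know the complexity of the problem when every $g_k$ is symmetric, since our reduction relies on stages with $g_k(E)\ne0$.
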